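# SIGN CHANGES AND FILL-IN FOR SYMMETRIC QUASIDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanderbei proved that a symmetric quasidefinite matrix has a factorization $LDL^T$, with $D$ diagonal, in every symmetric ordering, and he advised mixing negative and positive pivots sparingly. We determine the worst-case price of this advice. For every fixed $r\ge1$ we construct quasidefinite matrices of order $n$, of the kind arising in linear programming, for which $L$ can have $O(n)$ nonzeros if the diagonal of $D$ may change sign $r+1$ times, but must have $\Omega(n^{1+1/r})$ nonzeros if it changes sign at most $r$ times. A second family separates $O(n)$ from $\Omega(n^{1+2/r})$ arithmetic operations.

Both exponents are sharp. In particular, any ordering with $\mu$ structural nonzeros in $L$ can be replaced by one with at most $r$ sign changes and $O(\mu^{1-1/r}n^{2/r})$ nonzeros. To come within an absolute constant factor of the best ordering, $\Theta(\log n)$ sign changes are sufficient and, in the worst case, necessary. For matrices whose graph is a tree, the sharp exponent for the number of nonzeros is $1+1/(2^r-1)$.

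**Key words.** quasidefinite matrices, fill-in, elimination orderings, lower bounds, interior-point methods

**AMS subject classifications.** primary 65F50; secondary 65F05, 90C51

## 1. Introduction.

Following Vanderbei [15], we say that a real symmetric matrix

$$K=\begin{bmatrix}-E&A^T\\A&F\end{bmatrix}$$

is *quasidefinite* when $E$ and $F$ are positive definite. Let $n$ be the order of $K$. The indices belonging to $-E$ are called *negative* and those belonging to $F$ *positive*. By [15, Theorem 2.1], every symmetric permutation of $K$ can be written as $LDL^T$ with $L$ unit lower triangular and $D$ diagonal.

An ordering of the indices splits into maximal *runs* of equal sign. If there are $r+1$ runs, the ordering has $r$ *sign changes*. One sign change amounts to forming and factoring either $F+AE^{-1}A^T$ or $E+A^TF^{-1}A$. Vanderbei regards these conservative orderings as the safest. He also observes that both are inefficient if $A$ has a dense row as well as a dense column, and so he recommends a limited amount of mixing [15, §1].

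In that example a second sign change removes all the fill-in. One might therefore hope to strengthen his theorem by showing that a few sign changes always capture most of the benefit of an arbitrary ordering. We prove that this is false, and we find the exact trade-off. Suppose that the best unrestricted ordering gives a factor of density $\rho=\operatorname{nnz}(L)/n^2$, where nonzeros are counted structurally, that is, ignoring cancellation. With $r$ sign changes one can always achieve density

$$O(\rho^{\,1-1/r}).\tag{1.1}$$

For each fixed $r$ this is best possible for $\rho$ ranging from order $1/n$ up to a small constant. It remains so when $E$ and $F$ are diagonal and a single extra sign change suffices to reach density $O(\rho)$. To our knowledge, only the case $r=1$ was known.

These results concern the cost of symmetric orderings of the given matrix. We do not assert that additional sign changes harm accuracy, and we do not treat methods that enlarge or reformulate the system. Related work is discussed in §§3 and 4.

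The algebraic meaning of $r$ is an immediate consequence of [15].

THEOREM 1.1. *Once the preceding runs have been eliminated, the principal submatrix on the next run is definite and has the sign of that run. Hence the ordering and the diagonal of $D$ have the same sign changes, and an ordering with $r$ of them reduces $K$ to $r+1$ successive Cholesky factorizations.*

*Proof.* Let $K'$ be the principal submatrix of $K$ on the given run and its predecessors. It is quasidefinite, and by [15, Theorem 1.1] so is its inverse, with the same partition of the indices. The block of $(K')^{-1}$ on the given run is therefore definite, with the sign of the run. The matrix in the statement is the inverse of this block. □

The lower bounds are proved in §2 and the matching upper bound in §3. Section 4 interprets them for interior-point methods, and §5 works out the example of trees, which obey a different law.

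## 2. The main result.

Let $G$ be the graph of $K$, with each vertex carrying its sign. We call $G$ *proper* if every edge joins opposite signs, that is, if $E$ and $F$ are diagonal.

Fix an ordering $\pi$. The *front* $B_v$ consists of $v$ and all later vertices that can be reached from $v$ by a path whose interior vertices are earlier than $v$. This is the structure of column $v$ of $L$ [13]. Put $c_v=|B_v|$. The *filled graph* $H$ joins each $v$ to the other members of $B_v$.

Throughout, $q$ is either $1$ or $2$, and the *cost* of $\pi$ is

$$M(\pi)=\sum_v c_v^{\,q}.$$

For $q=1$ this is the storage for $L$, and for $q=2$ it is the usual measure of arithmetic work. Always $n\le M(\pi)\le n^{q+1}$. Let $M_r(G)$ be the least cost of an ordering with at most $r$ sign changes, and let $M_\infty(G)$ be the least cost of any ordering.

We say that a set $Z$ is *forced* if there is a connected set $\Omega$ such that each vertex of $Z$ has a neighbor in $\Omega$ and is later than all of $\Omega$. A forced set is a clique of $H$. In particular, $B_v\setminus\{v\}$ is forced, so every front is a clique. Any clique $Z$ of $H$ satisfies

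$$\sum_{v\in Z}c_v^{\,q}\ \ge\ 1^q+2^q+\cdots+|Z|^q\ \ge\ \frac{|Z|^{q+1}}{q+1}.\tag{2.1}$$

*Example 1.* If $A$ is a single column of ones, then $G$ is a star. Eliminating the center first forces all the leaves. Eliminating it last gives $c_v\le2$ for all $v$, with one sign change.

*Example 2.* Let $A$ be square of order $k+1$, with ones in its first row and first column and zeros elsewhere. Then $G$ consists of two stars with adjacent centers of opposite sign. With one sign change, some center precedes its $k$ leaves, so $M_1\ge k^{q+1}/(q+1)$. The ordering "sparse columns, sparse rows, dense row, dense column" has two sign changes and $c_v\le 2$.

Example 2 is the observation from [15] mentioned above. It is the first member of an infinite hierarchy.

THEOREM 2.1. *For every $r\ge1$ there is a constant $\gamma_r>0$ with the following property. If $q\in\{1,2\}$ and $n\le\mu\le\gamma_rn^{q+1}$, then some connected proper graph $G$, with between $\gamma_rn$ and $n$ vertices, satisfies*

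$$M_{r+1}(G)\le\mu\qquad\text{and}\qquad M_r(G)\ge\gamma_r\,\mu\left(\frac{n^{q+1}}{\mu}\right)^{1/r}.$$

We first describe the building block. For integers $b\ge2$ and $h\ge1$, put

$$d=b^q,\qquad t=b^{q-1},\qquad N=b^{(q+1)h}.$$

The graph $G(b,h)$ has two kinds of vertices, *nodes* and *links*.

- A node of level $j$, where $0\le j\le h$, is a pair $(\xi,\eta)$. Here $\xi$ is a word of length $h-j$ over $d$ letters, and $\eta$ is a word of length $h$ over $b$ letters. Nodes of level $0$ are called *leaves*.
- A node of level $j<h$ is adjacent to its *parent*, obtained by deleting the first letter of $\xi$.
- Two nodes of level $j$ belong to the same *cluster* if they have the same $\xi$ and their words $\eta$ agree outside the first $j$ letters.
- Each pair of distinct nodes in a cluster of level $j$ is joined through $t$ links of level $j$. Each link is adjacent to these two nodes only.

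Nodes of level $j$ have sign $(-1)^j$, and links of level $j$ have the opposite sign. The graph is connected and proper. Level $j$ has $N/d^j$ nodes, grouped into $N/b^{(q+1)j}$ clusters of size $b^j$. Every node other than a leaf has $d$ children. The parents of the nodes of a cluster all lie in one cluster.

LEMMA 2.2. *The graph $G(b,h)$ has an ordering with $h$ sign changes and cost at most $13hN$.*

*Proof.* For $j=0,\dots,h$, let $R_j$ consist of the links of level $j+1$, if any, followed by the nodes of level $j$. All of $R_j$ has sign $(-1)^j$. Use the ordering $R_0,R_1,\dots,R_h$.

A link precedes both its neighbors, so its front has size $3$. The number of links of level $j\ge1$ is at most

$$\tfrac12\,(N/d^j)\,b^j\,t=\tfrac12\,N\,b^{-(q-1)(j-1)}\le\tfrac12N .$$

Now let $v$ be a node in a cluster $C$ of level $j$. Let $\Omega$ consist of $C$, its descendants, and the links between these nodes. The descendants form a union of clusters, so the only neighbors of $\Omega$ outside $\Omega$ are the parents of the nodes of $C$. These parents are later than $v$, while all of $\Omega\setminus C$ is earlier than $v$. Hence $c_v\le2b^j$, and the nodes of level $j$ cost at most $2^qN$ in all. The total cost is at most $4(h+1)N+\frac92hN\le13hN$. □

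Let $G^*(b,r)$ consist of two copies of $G(b,r)$, with all signs reversed in the second, and one edge joining a top-level node of one copy to a top-level node of the other. With primes denoting the second copy, the ordering

$$R_0;\quad R_1,R_0';\quad\dots;\quad R_r,R'_{r-1};\quad R'_r\tag{2.2}$$

has $r+1$ sign changes. The extra edge affects only the fronts of top-level nodes, which have size at most $b^r+1\le 2b^r$. Hence this ordering costs at most $26rN$, where now $N=b^{(q+1)r}$. In particular, $G^*(b,r)$ has between $2N$ and $26rN$ vertices.

LEMMA 2.3. *Let $b\ge8r^2$ and $\delta=1/r^2$. For every ordering of $G^*(b,r)$ with at most $r$ sign changes, there is a $j\in\{1,\dots,r\}$ for which there are at least $\frac12\delta N/b^{(q+1)j}$ pairwise disjoint forced sets, each of size at least $\delta^2b^{j+q}/64$.*

*Proof.* Number the runs from $1$; there are at most $r+1$ of them. Work in the copy whose leaves have the sign opposite to that of run $1$.

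Let $v_0$ be a leaf and let $v_1,\dots,v_r$ be its successive ancestors. The run number of $v_0$ is at least $2$, and consecutive members of this chain lie in different runs. If the run numbers increased along the whole chain, the last would be at least $r+2$. Hence there are $i,j\in\{1,\dots,r\}$ such that $v_j$ lies in run $i$ and $v_{j-1}$ lies in a later run.

Fix a pair $(i,j)$ that serves at least a fraction $\delta$ of the leaves. Call a node of level $j-1$ *stranded* if its parent lies in run $i$ and the node itself lies in a later run. All nodes of level $j-1$ have equally many leaves beneath them, so at least a fraction $\delta$ of them are stranded.

Put $m=b^j$. The nodes of a cluster of level $j$ have $md$ children in all. For at least a fraction $\delta/2$ of these clusters, the number $x$ of stranded children satisfies

$$x\ge\tfrac12\delta md.$$

Fix such a cluster $C$. We shall find a forced set of the required size among its children or among its links. Sets obtained from different clusters are then disjoint, and the lemma follows.

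Let $\Gamma$ be the connected subgraph formed by $C$ and its links. Give each node of $C$ a weight equal to its number of stranded children, and give the links weight zero. The weights are at most $d$, they sum to $x$, and every node of positive weight lies in run $i$. Starting at the end of run $i$, follow the components of the subgraph of $\Gamma$ induced by the vertices eliminated so far.

Suppose that some component has weight greater than $x/2$ at the end of run $i$. Its stranded children then form a forced set of size greater than $\delta md/4$, which is enough.

Otherwise, since $\Gamma$ is connected, there is a first vertex $v$ whose elimination creates a component $\Omega$ of weight greater than $x/2$. This component contains at least $x/(2d)$ nodes $p$ of positive weight. Just before $v$ was eliminated, every component had weight at most $x/2$. So for each such $p$, at least $x/(2d)$ nodes $p'$ of positive weight then lay in components other than that of $p$. This gives at least $x^2/(8d^2)$ unordered pairs $\{p,p'\}$.

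None of the $t$ links of such a pair precedes $v$, since it would have joined the two components. Each of these links is adjacent to $\Omega$, and $v$ is the last vertex of $\Omega$. After omitting $v$ itself if necessary, they form a forced set of size at least

$$\frac{tx^2}{8d^2}-1\ \ge\ \frac{\delta^2tm^2}{32}-1\ \ge\ \frac{\delta^2md}{32}-1\ \ge\ \frac{\delta^2md}{64}.$$

Here we used $tm\ge d$ and $md\ge b^2\ge64/\delta^2$. Since $md=b^{j+q}$, the proof is complete. □

*Proof of Theorem 2.1.* Put

$$s=\left\lfloor(\mu/n)^{1/q}\right\rfloor,\qquad b=\left\lfloor\left(\frac{n}{26rs}\right)^{1/((q+1)r)}\right\rfloor,\qquad N=b^{(q+1)r}.$$

Then

$$\mu/4\le s^qn\le\mu,\qquad (n/s)^q\ge n^{q+1}/\mu\ge1/\gamma_r.\tag{2.3}$$

If $\gamma_r$ is small enough, it follows that $b\ge8r^2$ and that

$$8^{-r}\frac{n}{26rs}\le N\le\frac{n}{26rs}.\tag{2.4}$$

Form $G$ from $G^*(b,r)$ by replacing each vertex with $s$ copies of the same sign and each edge with a complete bipartite graph. Then $G$ is connected and proper, and it has between $2sN$ and $n$ vertices.

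Order $G$ as in (2.2), keeping the copies of each vertex together. The front of a copy of $v$ consists of copies of members of $B_v$. Hence $M_{r+1}(G)\le26rNs^{q+1}\le\mu$.

Now take any ordering of $G$ with at most $r$ sign changes. Retaining only the earliest copy of each vertex gives an ordering of $G^*(b,r)$ with at most $r$ sign changes. If $Z$ is forced by $\Omega$ in that ordering, then the earliest copies of the vertices of $\Omega$ force all $s|Z|$ copies of the vertices of $Z$. Lemma 2.3 and (2.1) therefore give

$$M_r(G)\ \ge\ \frac{\delta N}{2(q+1)\,b^{(q+1)j}}\left(\frac{s\,\delta^2b^{j+q}}{64}\right)^{q+1}=\frac{\delta^{2q+3}}{2(q+1)\,64^{q+1}}\;s^{q+1}N^{1+q/r}.$$

By (2.4), this is at least $s^qn\,(n/s)^{q/r}$ times a positive constant depending only on $r$. Applying (2.3), and decreasing $\gamma_r$ if necessary, proves the theorem. □

The lower bound survives two natural relaxations, the first with a smaller $\gamma_r$.

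First, one may count only the $r+1$ Cholesky factors of Theorem 1.1 and leave the off-diagonal blocks of $L$ implicit. Indeed, each forced set $Z$ has at least $|Z|/(r+1)$ members in a single run, and (2.1) applies within that run.

Second, one may count sign changes only along the paths to the root of the elimination tree, which are the chains of dependent pivots. Suppose that each such path has at most $r$ sign changes. Sort the vertices by decreasing number of sign changes on their path to the root, breaking ties by the given ordering. Each vertex still precedes its parent in the elimination tree, so the fronts are unchanged [10]. Since $G$ is connected, the new ordering has at most $r$ sign changes.

The constant $\gamma_r$ deteriorates as $r$ grows. A different argument gives a bound that is uniform in $r$.

THEOREM 2.4. *For all $r\ge1$ and $b\ge2$, the graph $G=G(b,2r)$ has at most $26r\,b^{2(q+1)r}$ vertices and satisfies*

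$$M_r(G)\ge\frac{b^q}{7500}\,M_\infty(G).$$

*Proof.* Put $h=2r$. The bound on the number of vertices follows from Lemma 2.2. Fix an ordering $\pi$ with at most $r$ sign changes.

In the chain $v_0,\dots,v_h$ formed by a leaf and its ancestors, call $v_j$ *premature* if some $v_i$ with $i<j$ is later than $v_j$. Suppose that $e$ members are premature. The other members occur in $\pi$ in the order of their levels, and they include at least $h-2e$ pairs $v_{j-1},v_j$. Each such pair accounts for a separate sign change. Thus $e\ge(h-r)/2=h/4$.

For a node $p$ of level $j\ge1$, let $\alpha_p$ be the fraction of the chains through $p$ in which $p$ is premature. Let $a_j$ be the mean of $\alpha_p$ over level $j$. Averaging over the leaves gives

$$a_1+\cdots+a_h\ge h/4.\tag{2.5}$$

We exhibit two subsets of $B_p$. The first, $U_p$, consists of the descendants $u$ of $p$ that are later than $p$ and for which all nodes strictly between $u$ and $p$ on the chain are earlier than $p$. Every chain in which $p$ is premature passes through $U_p$, and each member of $U_p$ lies on at most a fraction $1/d$ of the chains through $p$. Hence $|U_p|\ge d\alpha_p$.

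The second subset, $Y_p$, contains $p$ and one further vertex for each later node $p'$ in the cluster of $p$. To choose it, take a link between $p$ and $p'$. Put the link in $Y_p$ if it is later than $p$, and otherwise put $p'$ in $Y_p$.

Consider the tuples $(u,y_1,\dots,y_q)\in U_p\times Y_p^{\,q}$. A tuple determines $p$, namely as the ancestor of $u$ at the level of $y_1$. Its entries lie in a clique of $H$, so they all lie in the front of its earliest entry. At most $(q+1)c_v^{\,q}$ tuples have earliest entry $v$. Therefore

$$(q+1)M(\pi)\ge d\sum_p\alpha_p|Y_p|^q.\tag{2.6}$$

Within a cluster $C$, let $\sigma_p$ be the sum of $\alpha_{p'}$ over the nodes $p'\in C$ that are not earlier than $p$. Then $|Y_p|\ge\sigma_p$, and

$$(q+1)\sum_{p\in C}\alpha_p|Y_p|^q\ \ge\ \sum_{p\in C}\left(\sigma_p^{q+1}-(\sigma_p-\alpha_p)^{q+1}\right)=\Big(\sum_{p\in C}\alpha_p\Big)^{q+1}.$$

By convexity, the sum of the right-hand side over the $N/b^{(q+1)j}$ clusters of level $j$ is at least $Na_j^{q+1}$. Combining this with (2.5), (2.6), and convexity once more, we get

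$$M(\pi)\ \ge\ \frac{dN}{(q+1)^2}\sum_{j=1}^ha_j^{q+1}\ \ge\ \frac{dNh}{(q+1)^2\,4^{q+1}}\ \ge\ \frac{b^qNh}{576}.$$

Finally, $M_\infty(G)\le13hN$ by Lemma 2.2, and $13\cdot576<7500$. □

## 3. The lower bounds are sharp.

We now show that any ordering can be coarsened into $r$ tiers such that the cost is controlled however the vertices are arranged inside each tier. The graph need not be proper, so $E$ and $F$ need not be diagonal.

The construction is a relative of nested dissection [9] and of Frederickson's divisions of planar graphs [5]. It uses the familiar device of cutting a tree into pieces with at most two boundary vertices; see [2] for the related problem of balancing tree decompositions. The closest earlier result known to us is that of Bornstein, Maggs, Miller, and Ravi [3]. They reorder a chordal graph so that fill and work increase by constant factors and the height of the ordering is within a factor $O(\log^3n)$ of optimal. Here the number of tiers is prescribed, and the issue is the exact exponent.

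THEOREM 3.1. *Let $G$ be any graph on $n$ vertices that has an ordering of cost $\mu$, and let $r\ge1$. The vertices can be partitioned into tiers $\Lambda_1,\dots,\Lambda_r$, possibly empty, such that every ordering $\pi$ listing the tiers in succession satisfies*

$$M(\pi)\le10^5\,\mu\left(\frac{n^{q+1}}{\mu}\right)^{1/r}.\tag{3.1}$$

*Consequently $M_r(G)$ obeys the same bound, whatever the signs of the vertices.*

The last assertion follows from the first by putting the negative vertices first in odd tiers and last in even tiers. For $q=1$ it gives (1.1).

In this section, $B_v$, $c_v$, and the words "earlier" and "later" refer to the given ordering of cost $\mu$, unless $\pi$ is named. Let $V$ be the vertex set and $T$ the elimination forest, in which the parent of $v$ is the earliest member of $B_v\setminus\{v\}$. Since $B_v$ is a clique, $B_v\setminus\{v\}$ is contained in the front of the parent. Induction gives the standard property [10]:

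$$\begin{gathered}\text{if }u\in B_v,\text{ then }u\text{ is }v\text{ or an ancestor of }v,\\ \text{and }u\in B_x\text{ for every }x\text{ on the path in }T\text{ from }v\text{ to }u.\end{gathered}\tag{3.2}$$

For $X\subseteq V$, the *pieces* of $X$ are the components of $T-X$. We call $X$ *admissible* if each piece has at most two $T$-neighbors in $X$. Write $B(X)=\bigcup_{x\in X}B_x$, and note that $X\subseteq B(X)$.

LEMMA 3.2. *Let $X$ be admissible, let $w$ be a nonnegative weight on $V$, and let $\theta>0$. There is an admissible $X'\supseteq X$ whose pieces have weight at most $\theta$ and which satisfies $|X'\cap P|\le2w(P)/\theta$ for every piece $P$ of $X$.*

*Proof.* Treat each piece $P$ separately. While the remaining part of $P$ has weight greater than $\theta$, mark a lowest vertex whose remaining subtree has weight greater than $\theta$, and discard that subtree. This marks $k\le w(P)/\theta$ vertices, and each component of the unmarked part of $P$ has weight at most $\theta$.

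Let $R$ be the smallest subtree of $T$ containing the marked vertices and the neighbors of $P$. It has at most $k+2$ leaves, and hence at most $k$ vertices of degree three or more. These lie in $P$; mark them as well. If a component of the unmarked part of $P$ had three neighbors, the paths joining them would meet at a vertex of that component having degree at least three in $R$. This is impossible. Add the marked vertices to $X$ to obtain $X'$. □

LEMMA 3.3. *Let $P$ be a piece of an admissible set $X$, and let $S\supseteq B(X)$.*

(a) *If $v\in P\setminus S$ and $v\in B_x$, then $x\in P$.*

(b) *The set $P\cap B(X)$ is covered by two fronts.*

(c) *If a component $Q$ of $G-S$ meets $P$, then $Q\subseteq P$. Every $G$-neighbor of $Q$ outside $Q$ lies in $(P\cap S)\cup B_z$, where $z$ is the last vertex of $Q$.*

*Proof.* (a) By (3.2), if the tree path from $x$ to $v$ met $X$, then $v$ would lie in $B(X)\subseteq S$.

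(b) Let $v\in P\cap B_x$ with $x\in X$. The tree path from $x$ to $v$ passes through one of the at most two neighbors of $P$. By (3.2), $v$ belongs to the front of that neighbor.

(c) The later end of an edge belongs to the front of the earlier end. By (a), both ends of an edge of $G-S$ therefore lie in the same piece, so $Q\subseteq P$. Let $u\notin Q$ be adjacent to $v\in Q$. Then $u\in S$. If $u\notin P$, then (a) shows that $u$ is later than $v$, so $u$ is an ancestor of $v$. Being outside $P$, it is an ancestor of every vertex of $P$, and so it is later than $z$. A path from $z$ through $Q$ to $u$ shows that $u\in B_z$. □

*Proof of Theorem 3.1.* Put

$$\beta=2\left(\frac{n^{q+1}}{\mu}\right)^{1/(q(q+1)r)}\ge2,\qquad\theta_j=\left(\frac{\mu}{n}\right)^{1/q}\beta^j,$$

and define $\kappa>q$ by $\beta^\kappa=2\beta^q$. Note that $\theta_r\ge2\mu^{1/(q+1)}$. Introduce the weights

$$\hat c_v=\max\{c_v,\theta_0\},\qquad w_j(v)=\min\{1,(\hat c_v/\theta_j)^\kappa\}.$$

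Then $\sum_v\hat c_v^{\,q}\le2\mu$, and

$$w_0\equiv1,\qquad w_{j-1}\le2\beta^qw_j,\qquad w_r(V)\le2\mu/\theta_r^q\le\theta_r.\tag{3.3}$$

For fixed $v$, each of the numbers $\theta_j^qw_j(v)$ is at most $\hat c_v^{\,q}$. Those with $\theta_j\le\hat c_v$ form a geometric sequence with ratio at least $2$, and the others form one with ratio $1/2$. Their sum is thus at most $4\hat c_v^{\,q}$, and

$$\sum_{j\ge0}\theta_j^q\,w_j(V)\le8\mu.\tag{3.4}$$

Let $X_r=\emptyset$. For $j=r,\dots,2$, obtain $X_{j-1}$ from $X_j$ by Lemma 3.2, using $w_{j-1}$ and $\theta_{j-1}$. For every $j\ge1$, each piece of $X_j$ then has $w_j$-weight at most $\theta_j$. Define $S_0=V$ and

$$S_j=B(X_j)\cup\{v:c_v>\theta_j\},\qquad\Lambda_j=S_{j-1}\setminus S_j\qquad(1\le j\le r).$$

The sets $S_j$ decrease. Applying (2.1) to a front gives $c_v^{\,q+1}\le(q+1)\mu$, so $c_v\le\theta_r$ and $S_r=\emptyset$. Hence the tiers partition $V$.

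We use the following observation twice. A front contains at most $\theta$ vertices $v$ with $c_v\le\theta$, because all of them lie in the front of the earliest one.

Let $P$ be a piece of $X_j$. We claim that

$$|P\cap\Lambda_j|\le3w_{j-1}(P)\qquad\text{and}\qquad|P\cap S_j|\le3\theta_j.\tag{3.5}$$

The first inequality is clear for $j=1$. For $j\ge2$, at most $w_{j-1}(P)$ vertices of $P$ have $c_v>\theta_{j-1}$. Every other vertex of $P\cap\Lambda_j$ lies in some $B_x$ with $x\in X_{j-1}$, and $x\in P$ by Lemma 3.3(a). There are at most $2w_{j-1}(P)/\theta_{j-1}$ such $x$, and by the observation each contributes at most $\theta_{j-1}$ vertices.

For the second inequality, at most $w_j(P)\le\theta_j$ vertices of $P$ have $c_v>\theta_j$. By Lemma 3.3(b) and the observation, $P\cap S_j$ has at most $2\theta_j$ other members.

Now let $\pi$ list the tiers in succession, and let $v\in\Lambda_j$. Let $Q$ be the component of $G-S_j$ containing $v$, and let $P$ be the piece of $X_j$ containing $Q$. Every predecessor of $v$ in $\pi$ lies outside $S_j$. The front of $v$ under $\pi$ therefore consists of members of $Q\cap\Lambda_j$ and of neighbors of $Q$ outside $Q$. The last vertex $z$ of $Q$ has $c_z\le\theta_j$. By Lemma 3.3(c), (3.3), and (3.5), the size of the new front is at most

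$$6\beta^q\theta_j+3\theta_j+\theta_j\le8\beta^{q+1}\theta_{j-1}.$$

Summing (3.5) over the pieces gives $|\Lambda_j|\le3w_{j-1}(V)$. Hence, by (3.4),

$$M(\pi)\le3\cdot8^q\beta^{q(q+1)}\sum_{j=1}^r\theta_{j-1}^q\,w_{j-1}(V)\le24\cdot2^{q(q+4)}\,\mu\left(\frac{n^{q+1}}{\mu}\right)^{1/r}.$$

The constant is $768$ for $q=1$ and $98304$ for $q=2$. □

COROLLARY 3.4. *For $n\ge2$ and $r=\lceil\log_2n\rceil$, every graph on $n$ signed vertices has $M_r\le4\cdot10^5M_\infty$. Conversely, for each $\lambda\ge1$ there is an $\epsilon>0$ such that, for all large $n$, some proper graph on at most $n$ vertices has $M_r>\lambda M_\infty$ with $r=\lfloor\epsilon\log n\rfloor$.*

*Proof.* The first statement follows from (3.1) and $\mu\ge n$. For the second, fix an integer $b>7500\lambda$. The graph of Theorem 2.4 then has at most $b^{7r}$ vertices, so we may take $\epsilon=1/(7\log b)$. □

## 4. Application to interior-point methods.

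In this section we use the notation of [15, §3]. For the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax-w=b,\quad x,w\ge0,$$

with dual variables $y$ and dual slacks $z$, each iteration involves a quasidefinite matrix with diagonal blocks $E=X^{-1}Z$ and $F=Y^{-1}W$.

Every pair of positive diagonal matrices $E,F$ occurs on the central path of some program with the given $A$. To see this, take $Z=X^{-1}=E^{1/2}$ and $W=Y^{-1}=F^{1/2}$, and define $b=Ax-w$ and $c=A^Ty+z$. Every proper graph is the graph of such a matrix $K$ with $A$ a zero-one matrix. The following standard argument shows that our lower bounds then count actual nonzeros.

PROPOSITION 4.1. *Fix a zero-one matrix $A$. For almost all positive diagonal $E$ and $F$, and for all orderings simultaneously, $L_{uv}\ne0$ whenever $u\in B_v$.*

*Proof.* Fix an ordering and $u\in B_v\setminus\{v\}$, and let $S$ be the set of predecessors of $v$. The entry $L_{uv}$ is nonzero exactly when the minor of $K$ with rows $S\cup\{u\}$ and columns $S\cup\{v\}$ is nonzero.

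Take a shortest path from $v$ to $u$ with interior $R\subseteq S$, and regard the minor as a polynomial in the entries $K_{ii}$, $i\in S\setminus R$. The coefficient of their product is, up to sign, the minor with rows $R\cup\{u\}$ and columns $R\cup\{v\}$. The path has no chords, so this submatrix, arranged in path order, is unit triangular. The polynomial is therefore nonzero. Only finitely many such polynomials occur. □

Several established methods correspond to small values of $r$. The normal equations, and the conservative strategies of Vanderbei and Carpenter [16] as described in [15], have $r=1$. Schur-complement treatments of dense columns [1], [4] eliminate the sparse columns, then the rows, and then the dense columns. In their basic form they have $r=2$. Heuristics for choosing pivots in the augmented system are studied in [11] and [16]. The penalty for eliminating one class of variables entirely before another is also familiar in probabilistic inference [12].

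Our results give the exact worst case of the scheme with $r=2$. Among matrices that can be factored in $O(n)$ storage, the best choice of dense columns or dense rows, with the best ordering inside each block, needs $\Theta(n^{3/2})$ storage in the worst case. Among matrices that can be factored with $O(n)$ work, it needs $\Theta(n^2)$ work in the worst case. Deferring further groups of rows and columns lowers the exponents, but no fixed number of groups brings them down to $1$.

The four-tier rule in [15, §3] allows dense columns and inequality rows to interleave within one tier, so it does not bound $r$. Theorem 2.1 shows that unrestricted interleaving cannot in general be imitated by a fixed number of tiers of a single sign.

Splitting dense columns [14], matrix stretching [8], and product-form factorizations [7] are not symmetric orderings of $K$, and our lower bounds do not apply to them. For conditions under which all orderings of $K$ are numerically stable, see Gill, Saunders, and Shinnerl [6].

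## 5. An example.

The graph in Example 2 is a tree, so one may ask whether trees would suffice for Theorem 2.1. They do not. For trees, each additional sign change roughly halves the excess in the exponent. In this section $q=1$.

THEOREM 5.1. *Let $r\ge1$ and $e_r=1+1/(2^r-1)$.*

(a) *There are proper trees with an arbitrarily large number $n$ of vertices for which $M_{r+1}\le2n$ and $M_r\ge n^{e_r}/(32r^2)$.*

(b) *If a graph on $n$ signed vertices has an ordering whose fronts have size at most $k$, then $M_r\le10rk^2n^{e_r}$. For a tree one may take $k=2$.*

*Proof.* (a) Fix $b\ge2$. Take a rooted tree with levels $0,\dots,r$, in which each vertex of level $j\ge1$ has $d_j=b^{2^{j-1}}$ children. It has $N=b^{2^r-1}$ leaves and $n_j=N/b^{2^j-1}$ vertices of level $j$, so that $n_jd_j^2=bN$. Let the signs alternate by level, and join the root to the root of a second copy with the signs reversed. Then $n\le4N$. Ordering by levels as in (2.2) gives $r+1$ sign changes and fronts of size at most $2$.

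Consider an ordering with at most $r$ sign changes. As at the start of the proof of Lemma 2.3, in one of the copies every leaf-to-root path contains a vertex that is later than its parent. For some $j$, this is true of at least a fraction $1/r$ of the vertices of level $j-1$. Each parent forces its later children. By (2.1) and convexity, the cost is at least

$$\frac{n_j}{2}\left(\frac{d_j}{r}\right)^2=\frac{bN}{2r^2}=\frac{N^{e_r}}{2r^2}\ge\frac{n^{e_r}}{32r^2}.$$

(b) Put $\beta=n^{1/(2^r-1)}$ and $\theta_j=\beta^{2^j-1}$. Then $\theta_0=1$, $\theta_r=n$, and $\theta_j=\beta\theta_{j-1}^2$. Starting from $X_r=\emptyset$, construct $X_{r-1},\dots,X_1$ by Lemma 3.2 with unit weights, so that each piece of $X_j$ has at most $\theta_j$ vertices. Let $S_0=V$, $S_j=B(X_j)$, and $\Lambda_j=S_{j-1}\setminus S_j$.

For a piece $P$ of $X_j$ we have $|P\cap\Lambda_j|\le2k|P|/\theta_{j-1}$. This is trivial for $j=1$ and follows from Lemmas 3.2 and 3.3(a) for $j\ge2$. In any ordering by tiers, Lemma 3.3(b) and (c) then bound the front of a vertex of $\Lambda_j$ by

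$$2k\theta_j/\theta_{j-1}+3k\le5k\theta_j/\theta_{j-1}.$$

Since $|\Lambda_j|\le2kn/\theta_{j-1}$, each tier costs at most $10k^2n\beta$. Arranging the signs within the tiers as in Theorem 3.1 completes the proof. □

## 6. Conclusions.

Table 1 lists the worst-case cost of the best ordering with at most $r$ sign changes, over matrices for which the same cost is $O(n)$ when the ordering is unrestricted. For fixed $r$, each entry is sharp up to a constant factor, and it is attained with diagonal $E$ and $F$ and a zero-one matrix $A$.

TABLE 1
*The price of limiting the number of sign changes.*

| Sign changes | Storage | Work | Storage for trees |
|---|---|---|---|
| $1$ | $n^2$ | $n^3$ | $n^2$ |
| $2$ | $n^{3/2}$ | $n^2$ | $n^{4/3}$ |
| $3$ | $n^{4/3}$ | $n^{5/3}$ | $n^{8/7}$ |
| $r$ | $n^{1+1/r}$ | $n^{1+2/r}$ | $n^{1+1/(2^r-1)}$ |

Thus the freedom of ordering given by Vanderbei's theorem cannot be reduced to any bounded number of definite eliminations without a polynomial loss. A logarithmic number recovers its full benefit up to a constant factor, and in the worst case a logarithmic number is needed.
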